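# Tree-RS: Dimension-Free Query Complexity of Untargeted Universal Sparse Attacks on Independent Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal sparse attack overwrites the same pixels with the same values in every image. We determine the worst-case query complexity of such attacks up to a constant factor in the exponent. We assume that the pixels are independent, that the attack is untargeted, and that the overwritten pixels need not be contiguous. Fix a small $\varepsilon>0$ and let the dimension be sufficiently large. Then, as $\rho\to0$, $(1/\rho)^{\Theta(1/\rho)}$ queries are necessary and sufficient to bring every balanced binary classifier within $\varepsilon$ of chance accuracy by overwriting a fraction $\rho$ of the pixels. The upper bound is attained by `Tree-RS`, a recursive random search which uses only predicted labels and unlabeled images. Its query count does not depend on the dimension, the pixel alphabet or the architecture. The lower bound holds even for attacks which see exact scores. Image-specific attacks are known to need only $\mathrm{poly}(1/\rho)$ queries, so universality has an exponential price.

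## 1 Introduction

Sparse attacks change few pixels of an input, but may change them arbitrarily. `Sparse-RS` (Croce et al. 2022) showed that random search finds such perturbations without gradients or surrogate models. Its cost depends strongly on the threat model. An image-specific $l_0$-attack on ImageNet can take a median of 25 queries, whereas a universal patch is given 100,000 iterations with 30 queries each. The analysis in that paper covers image-specific attacks on linear models.

This leaves two questions open. Can a universal perturbation be found from queries alone, whatever the classifier? And is its higher cost a property of the problem or of the algorithm? For image-specific attacks there is a general guarantee. If the pixels are independent, changing a fraction $\rho$ of them fools any balanced classifier after $\mathrm{poly}(1/\rho)$ queries (Etesami, Mahloujifar, and Mahmoody 2020). That attack reads the image which it perturbs, so it gives no universal perturbation.

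**Contributions.** We answer both questions for untargeted attacks on independent pixels.

- **A dimension-free attack** (Theorem 4.1). For any classifier with $K$ classes, `Tree-RS` lowers the expected accuracy to within $\varepsilon$ of that of the best constant predictor. It uses at most $N=(Kp^p)^{O(1)}$ label queries, where $p=\lceil 8\rho^{-1}\ln(4/\varepsilon)\rceil$, in every dimension $d\ge N$.
- **A matching lower bound** (Theorem 5.1, Corollary 5.2). For small $\rho,\varepsilon$ and large $d$, every score-based attack needs $(1/\rho)^{\Omega(p)}$ queries on some balanced binary classifier. For two classes the exponents match whenever $\varepsilon\ge e^{-1/\rho}$.

Our threat model differs from the universal patches of Croce et al., which are targeted, square and randomly placed. No targeted guarantee holds for all classifiers, since the parity of uniform bits stays uniform as long as one bit is untouched. Our constants are large, and we make no claim about practical performance.

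## 2 Black-box universal attacks

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a distribution on images, with arbitrary measurable pixel spaces. Let $g$ be a measurable classifier with values in $[K]$. A *$\rho$-patch* $\pi$ is a set of at most $\rho d$ pixels together with values for them, and $x^\pi$ is the image $x$ with these values written in.

The attacker draws images from $\mu$, queries $g$ adaptively, and outputs one $\rho$-patch. The patch is then applied to a fresh image $x\sim\mu$ with label $y$, and the goal is to make $\Pr[g(x^\pi)=y]$ small. For $y=g(x)$ this probability is one minus the *fooling rate*. We write $e_c\in\mathbb R^K$ for the indicator vector of class $c$, and $\operatorname{Var}A=\mathbb E|A-\mathbb EA|^2$ for vector-valued $A$.

Universal perturbations and patches were introduced by Moosavi-Dezfooli et al. (2017) and Brown et al. (2017). Their existence has been derived from geometric assumptions on the decision regions (Moosavi-Dezfooli et al. 2018; Dohmatob, Guo, and Goibert 2022). Głuch and Urbanke (2021) study the query complexity of image-specific attacks.

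The closest work is computational concentration of measure (Etesami, Mahloujifar, and Mahmoody 2020; Beigi et al. 2025). It moves a random point of an $n$-fold product into any set of constant measure, using $O(\sqrt n)$ changes and $\mathrm{poly}(n)$ queries. Grouping the pixels into $n=O(\rho^{-2})$ blocks gives the bound quoted above. Also related are coalition theorems, in which the changed coordinates are fixed but their values may depend on the input (Kahn, Kalai, and Linial 1988; Filmus et al. 2019). Chattopadhyay and Gurumukhani (2026) obtain coalitions of size $O(d/\sqrt{\log d})$ for arbitrary alphabets; see also Friedgut (2026).

Our analysis borrows three ideas. We cancel an average by steering against it, as in approachability (Blackwell 1956). We separate large from small eigenvalues, as in De and Servedio (2014). We bound the bias of an adaptive choice by the information it carries about a random swap (Russo and Zou 2016; Steinke and Zakynthinou 2020).

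## 3 Tree-RS framework

`Tree-RS` builds a population of patches under which the average prediction barely reacts to a very small amount of additional noise. This reaction decays geometrically with the depth of the recursion. Once it is small enough, the average prediction barely depends on the image either.

**Parameters.** For a sufficiently large absolute constant $C_0$, let
$$p=\lceil 8\rho^{-1}\ln(4/\varepsilon)\rceil,\qquad L=\lceil C_0(p\ln p+\ln K)\rceil .$$
Then $1/\rho\le L$ and $K,1/\varepsilon\le 2^L$, and we use freely that $L$ is large. Set
$$n=2^{16L},\quad q=n^3,\quad J=4^L,\quad b=64L^3,\quad \beta=10^{-4}L^{-4}.$$
For $1\le t\le l\le L$, define the amplitudes $\kappa_{l,1}=2^{3L+l+1}$ and $\kappa_{l,t}=2^{4L+l+t}$ for $t\ge2$. All of them are at most $2^{6L}$.

**Clouds.** Split the pixels into $n$ blocks of size at most $2d/n$, and draw $q$ images from $\mu$. A *point* $u=(i,a)\in I=[n]\times[q]$ stands for block $i$ of image $a$. Let $\hat\mu$ be the law of an image assembled from one uniform point per block, independently across blocks. We write $\int\phi=q^{-1}\sum_{u\in I}\phi(u)$ and $\|\phi\|^2=\int|\phi|^2$, also for vector-valued $\phi$.

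A *cloud* is a multiset $\eta\in\mathbb N^I$. We denote by $\mathrm{Poi}(\lambda)$ the cloud with independent Poisson multiplicities of means $\lambda(u)/q$. For a function $\Psi$ of clouds, let $D\Psi(\eta)$ be the function
$$u\mapsto D_u\Psi(\eta)=\Psi(\eta+\delta_u)-\Psi(\eta).$$
A *population* $P$ is a finite list of clouds, and $\Psi(P)$ is the average of $\Psi$ over the list.

**Objective.** A cloud $\eta$ defines a random image $z$ as follows. Add an independent $\mathrm{Poi}(1)$ cloud to $\eta$. Then, in each block, choose uniformly among the points present and $b$ blanks, and replace a chosen blank by a uniform point. Put $G(\eta)=\mathbb E\,e_{g(z)}$.

Let $\zeta$ be the cloud which, independently in each block, has one uniform point with probability $\beta$ and no point otherwise. Define
$$\bar G(\eta)=\mathbb E_\zeta G(\eta+\zeta),\qquad F(\eta)=\big(\zeta\mapsto G(\eta+\zeta)-\bar G(\eta)\big).$$
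We view $F(\eta)$ as a vector in the finite-dimensional Hilbert space $L^2(\zeta;\mathbb R^K)$. The objective is $|F(P)|^2=\operatorname{Var}_\zeta G(P+\zeta)$.

**Sampling distribution.** Let $\Sigma$ be a positive semidefinite $I\times I$ matrix with $\int\Sigma(u,u)\le1$. For an amplitude $\kappa$, put $s(u)=\kappa\sqrt{\Sigma(u,u)}$. A draw from $\mathcal D(\Sigma,\kappa)$ is the sum $\xi=\xi_1+\xi_2$ of independent clouds
$$\xi_1\sim\mathrm{Poi}(1+s),\qquad \xi_2\sim\mathrm{Poi}\big(1+(Ls+h)_+\big)\ \text{ with } h\sim\mathcal N(0,\kappa^2\Sigma).$$
For a vector-valued function $R$ on $I$, let $\operatorname{Gram}(R)$ be the matrix with entries $\langle R(u),R(u')\rangle$.

> **Algorithm 1:** $\mathrm{Search}(t,\eta,\Sigma_{t+1},\dots,\Sigma_L)$
>
> 1. If $t=0$, return the list $(\eta)$.
> 2. *First draws:* for each $l>t$, add to $\eta$ a fresh draw from $\mathcal D(\Sigma_l,\kappa_{l,t})$.
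> 3. Start with $P$ empty. Repeat steps 4–7 $J$ times if $t=1$, and twice if $t\ge2$.
> 4. Let $R=0$ if $P$ is empty. Otherwise let $R=D\bar G(P)$ if $t=1$, and $R=DF(P)$ if $t\ge2$.
> 5. From queries, find $\hat\Sigma\succeq\operatorname{Gram}(R)$ such that $\alpha=(\int\hat\Sigma(u,u))^{1/2}$ satisfies $0<\alpha\le\|R\|+1/J$. Set $\Sigma_t=\hat\Sigma/\alpha^2$.
> 6. *Second draws:* let $\eta'$ be $\eta$ plus a fresh draw from $\mathcal D(\Sigma_l,\kappa_{l,t})$ for each $l\ge t$.
> 7. Append $\mathrm{Search}(t-1,\eta',\Sigma_t,\dots,\Sigma_L)$ to $P$.
> 8. Return $P$.

Only step 5 queries the classifier. It is a Monte Carlo estimate, described in App. C.

**Output.** `Tree-RS` runs $\mathrm{Search}(L,0)$ and picks a uniform cloud $\eta$ from the result. Let $m_i$ be the number of its points in block $i$. With $Z\sim\mathrm{Poisson}(1)$, put
$$c(m)=\mathbb E\frac1{b+m+Z},\qquad w(m)=(1-\beta)c(m)+\beta c(m+1),\qquad \theta=1-\frac\rho8 .$$
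The patch treats the blocks independently:

- It leaves block $i$ untouched with probability $\theta b\,c(m_i+1)$.
- It writes each of the $m_i$ points with probability $w(m_i)$.
- With the remaining probability it writes a uniform point.

This is well defined because $(b+m)c(m)\le1$. If more than $\rho n/2$ blocks are overwritten, the empty patch is returned instead. The output is therefore always a $\rho$-patch.

## 4 Theoretical analysis of Tree-RS

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\rho,\varepsilon\in(0,1)$, $K\ge2$, $p=\lceil8\rho^{-1}\ln(4/\varepsilon)\rceil$, $N=(Kp^p)^C$ and $d\ge N$. For every product distribution $\mu$ and every classifier $g$ with $K$ classes, `Tree-RS` uses at most $N$ samples and $N$ label queries. It returns a random $\rho$-patch $\pi$ such that $\bar A(x)=\mathbb E_\pi e_{g(x^\pi)}$ satisfies*
$$\operatorname{Var}_{x\sim\mu}\bar A(x)\le\varepsilon^2 .$$
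*Consequently, for a fresh image $x\sim\mu$ with an arbitrary label $y$,*
$$\mathbb E_\pi\Pr[g(x^\pi)=y]\le\max_c\Pr[y=c]+\varepsilon .$$

With unit-cost real arithmetic and sampling, the running time is at most $Nd$. To obtain a good patch with high probability, repeat the attack and keep the best patch on a validation sample. Each run has accuracy at most $\max_c\Pr[y=c]+2\varepsilon$ with probability at least $\varepsilon/3$, by Markov's inequality.

The theorem rests on the following contraction.

**Proposition 4.2.** *Let $\omega_t^2=(3/4)^{t-1}$, and assume that step 5 always meets its specification. For $0\le t\le L$ and all inputs, the population $P$ returned by $\mathrm{Search}(t,\cdot)$ satisfies*
$$\mathbb E\|D\bar G(P)\|^2\le\omega_t^2,\qquad \mathbb E\|DF(P)\|^2\le\omega_t^2,\qquad \mathbb E|F(P)|^2\le4\beta\omega_t^2 .$$

The proofs are in App. B and C. The argument combines two opposite inequalities. Since $\zeta$ is very sparse, $F$ is much smaller than $DF$. Conversely, integration by parts in the sampled noise bounds the component of $DF$ along $R$ in terms of $F$. At levels $t\ge2$, the gradient of the second child is thus nearly orthogonal to that of the first, and their average is shorter.

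The difficulty is that the subtree adapts to the noise, which biases the integration by parts. The amplitudes are chosen so that deeper levels, where $F$ is larger, reveal geometrically less information about that noise.

**Efficient coalitions.** Theorem 4.1 also gives a coalition theorem with an efficient black-box construction. Let $K=2$, fix $\delta\in(0,1)$ and take $\varepsilon^2=\delta/32$. Some class $c$ has $\mathbb E\bar A_c\ge1/2$, so $\bar A_c(x)\ge1/4$ outside a set of measure $\delta/2$. Hence, with probability at least $1-\delta$ over $x$ and $O(\ln(2/\delta))$ independent runs, one of the returned patches yields class $c$. For large $d$, the condition $d\ge N$ permits $\rho=O_\delta(\ln\ln d/\ln d)$. The coalition, and a list of $O_\delta(1)$ assignments for it, are then found in time $\mathrm{poly}(d)$.

## 5 Lower bound for score-based attacks

We now let the attacker observe a real score $f(x)$ exactly, where $g=\operatorname{sign}f$. This is the access that `Sparse-RS` uses. Queries and patch values lie in the input domain, and samples from $\mu$ are free.

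**Theorem 5.1.** *Let $0<\rho\le1/2$, let $r\ge1$ be odd, let $d\ge2r/\rho^2$, and let $\mu$ be uniform on $\{\pm1\}^d$. For every randomized attack which makes at most $Q$ score queries and outputs a $\rho$-patch $\pi$, there is a polynomial $f$ of degree at most $r$ such that $g=\operatorname{sign}f$ is balanced and*
$$\mathbb E_\pi\Pr[g(x^\pi)=g(x)]\ \ge\ \frac12+\frac{\arcsin\big((1-2\rho)^r\big)}{\boldsymbol\pi}-6\big(Q(2\rho)^r\big)^{1/3},$$
*where $\boldsymbol\pi=3.14\ldots$*

Let $Q^*(\rho,\varepsilon)$ be the least $Q$ with the following property. In all sufficiently large dimensions, some $Q$-query attack achieves $\mathbb E_\pi\Pr[g(x^\pi)=g(x)]\le\frac12+\varepsilon$ for every product distribution and every balanced binary classifier.

**Corollary 5.2.** *There is $c_0>0$ such that, for $\rho\le c_0$ and $e^{-1/\rho}\le\varepsilon\le c_0$,*
$$\ln Q^*(\rho,\varepsilon)=\Theta\Big(\frac1\rho\,\ln\frac1\rho\,\ln\frac1\varepsilon\Big).$$
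*This holds both for label queries and for score queries. The lower bound holds for all $\varepsilon\le c_0$.*

Both statements are proved in App. D.

## 6 Conclusion

On independent pixels in sufficiently high dimension, an untargeted universal sparse perturbation can be found for every classifier with a number of label queries that does not grow with the dimension. For a fixed small accuracy margin and two classes, the worst-case number is $(1/\rho)^{\Theta(1/\rho)}$. Exact scores improve only the constant in the exponent. In the worst case, the gap between image-specific and universal attacks is therefore a property of the threat model.

# Appendix

## Organization of the appendix

- App. A: properties of the sampling distribution.
- App. B: proof of Proposition 4.2.
- App. C: proof of Theorem 4.1.
- App. D: proofs of Theorem 5.1 and Corollary 5.2.

## A The sampling distribution

For $\xi\sim\mathrm{Poi}(\lambda)$ and bounded $\Psi$, the formula for the Poisson probabilities gives
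$$\mathbb E\Big[\Big(\xi(u)-\frac{\lambda(u)}q\Big)\Psi(\xi)\Big]=\frac{\lambda(u)}q\,\mathbb ED_u\Psi(\xi),\qquad \frac{\partial\,\mathbb E\Psi(\xi)}{\partial\lambda(u)}=\frac1q\,\mathbb ED_u\Psi(\xi).\tag{1}$$
Using $\ln x\le x-1$, it also gives
$$\mathrm{KL}\big(\mathrm{Poi}(\lambda)\,\|\,\mathrm{Poi}(\lambda')\big)\le\|\lambda-\lambda'\|^2\quad\text{if }\lambda'\ge1.\tag{2}$$
We have $\|s\|\le\kappa$ and $\mathbb E\|h\|^2\le\kappa^2$. By (2) and convexity,
$$\mathrm{KL}\big(\mathcal D(\Sigma,\kappa)\,\|\,\mathrm{Poi}(2)\big)\le\mathbb E\|s+(Ls+h)_+\|^2\le(L+2)^2\kappa^2.\tag{3}$$

**The score of a draw.** Let $1\le\kappa\le2^{6L}$, and let $H$ be a finite-dimensional Hilbert space. Let $T:I\to H$ satisfy $\operatorname{Gram}(T)\preceq\Sigma$, so that $\|T\|\le1$ and $\kappa|T(u)|\le s(u)$. We may represent
$$h(u)=\kappa\langle T(u),\gamma\rangle+h^\circ(u),$$
where $\gamma$ is standard Gaussian in $H$, and $h^\circ$ is an independent centered Gaussian with covariance $\kappa^2(\Sigma-\operatorname{Gram}(T))$.

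Let $\Pi$ be the projection onto the eigenvectors of $\Gamma=\int T\otimes T$ whose eigenvalues exceed $\kappa^{-2}$. Define
$$W(u)=\frac{(\mathrm{Id}-\Pi)T(u)}{1+s(u)},\qquad S=\frac{\Pi\gamma}\kappa+\sum_u\Big(\xi_1(u)-\frac{1+s(u)}q\Big)W(u).$$
We call $S$ the *$T$-score* of the draw. It is used only in the analysis. By construction,
$$|W(u)|\le\kappa^{-1},\qquad \int(1+s)\,W\otimes W\preceq(\mathrm{Id}-\Pi)\Gamma\preceq\kappa^{-2}(\mathrm{Id}-\Pi).\tag{4}$$

**Lemma A.1.** *We have $\mathbb E|S|^2\le\min\{1,\kappa^{-2}\dim H\}$. Moreover, for every $H$-valued $\Psi$ with $|\Psi|\le1$,*
$$\big|\mathbb E\langle S,\Psi(\xi)\rangle-\mathbb E\langle T,D\Psi(\xi)\rangle\big|\le1/J .$$

*Proof.* The score is centered. By (4), its covariance is at most $\kappa^{-2}\Pi+(\mathrm{Id}-\Pi)\Gamma$. This is bounded both by $\Gamma$ and by $\kappa^{-2}\mathrm{Id}$, and taking traces gives the first claim.

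By the first identity in (1), the Poisson part of $S$ contributes
$$\int\mathbb E\langle(\mathrm{Id}-\Pi)T(u),D_u\Psi(\xi)\rangle .$$
The map $h\mapsto\mathbb E[\Psi(\xi)\mid h]$ is Lipschitz. By Gaussian integration by parts and the second identity in (1), the Gaussian part contributes
$$\int\mathbb E\big[\langle\Pi T(u),D_u\Psi(\xi)\rangle\,\mathbf 1\{Ls(u)+h(u)>0\}\big].$$
If $T(u)\ne0$, then $h(u)\sim\mathcal N(0,s(u)^2)$ with $s(u)>0$, so the indicator vanishes with probability at most $e^{-L^2/2}$. The total error is at most $2e^{-L^2/2}\int|T|\le2\sqrt n\,e^{-L^2/2}\le1/J$. ∎

**Lemma A.2.** *Let $\xi,\xi'$ be independent draws from $\mathcal D(\Sigma,\kappa)$ with $T$-scores $S,S'$. Let $Y$ be a discrete random variable. Suppose that its conditional law, given all variables of both draws, has KL divergence at most $B$ from a fixed law. Then every bounded $H$-valued function $\Phi$ of $(\xi+\xi',Y)$ satisfies*
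$$|\mathbb E\langle S-S',\Phi\rangle|\le\frac{L\sqrt{B+1}}\kappa\,\big(\mathbb E|\Phi|^2\big)^{1/2}.$$

*Proof.* Let $V=(\xi_1+\xi_1',\ \gamma+\gamma',\ h^\circ,\ h^{\circ\prime})$ and $U=(\xi_1,\gamma-\gamma')$. Given $V$, each point of $\xi_1+\xi_1'$ belongs to $\xi_1$ according to an independent fair coin, and $\gamma-\gamma'\sim\mathcal N(0,2\,\mathrm{Id})$ independently of these coins.

*Concentration.* Given $V$, the difference $\Delta=S-S'$ is $\Pi(\gamma-\gamma')/\kappa$ plus a Rademacher sum of the vectors $W(u)$ over those points. It is therefore centered and sub-Gaussian in every unit direction, with variance proxy
$$v(V)=2\kappa^{-2}+\lambda_{\max}\Big(\sum_u(\xi_1+\xi_1')(u)\,W(u)\otimes W(u)\Big).$$
We use the matrix Chernoff bound (Tropp 2015, Theorem 5.1.1). For independent positive semidefinite $k\times k$ matrices $X_j$ with $\lambda_{\max}(X_j)\le a$, it states that
$$\mathbb E\lambda_{\max}\Big(\sum X_j\Big)\le(e-1)\lambda_{\max}\Big(\sum\mathbb EX_j\Big)+a\ln k .$$
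Given their total number, the points of $\xi_1+\xi_1'$ are i.i.d. The vectors $W(u)$ span at most $nq$ dimensions. We apply the bound conditionally, average over the number of points, and use (4). This gives
$$\mathbb Ev(V)\le\frac{2e+\ln(nq)}{\kappa^2}\le\frac{L^2}{2\kappa^2}.$$

*Information.* Put $Y^*=(\xi_2+\xi_2',Y)$, $a=Ls+h$ and $a'=Ls+h'$. Given $(V,U)$, the cloud $\xi_2+\xi_2'$ has law $\mathrm{Poi}(2+a_++a'_+)$. We compare it with $\mathrm{Poi}(2+(a+a')_+)$, which depends on $V$ only. The two intensities differ by at most $a_-+a'_-$.

Mutual information is at most the average divergence from any reference law. By (2), the chain rule and convexity, the mutual information of $U$ and $Y^*$ at a given value of $V$ is thus at most $B+\iota(V)$, where
$$\iota(V)=\mathbb E\big[\|a_-+a'_-\|^2\mid V\big].$$
Since $\mathbb Ea_-(u)^2\le s(u)^2e^{-L^2/2}$, we have $\mathbb E\iota(V)\le4\kappa^2e^{-L^2/2}\le1$.

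*Conclusion.* Fix $V$. By the Donsker–Varadhan inequality, every law $\nu$ of $U$ satisfies
$$|\mathbb E_\nu\Delta|^2\le2v(V)\,\mathrm{KL}\big(\nu\,\|\,\mathrm{Law}(U\mid V)\big).$$
Apply this to the posterior given $Y^*$ and average. The variable $v(V)$ depends only on the Poisson part of $V$, and $\iota(V)$ only on its Gaussian part, so they are independent. Therefore
$$\mathbb E\big|\mathbb E[\Delta\mid V,Y^*]\big|^2\le2\,\mathbb Ev(V)\,(B+1)\le\frac{L^2(B+1)}{\kappa^2}.$$
Since $\Phi$ is a function of $(V,Y^*)$, the Cauchy–Schwarz inequality finishes the proof. ∎

## B Proof of Proposition 4.2

### B.1 Two deterministic bounds

Clearly $|G|,|\bar G|,|F|\le1$. Let $\xi\sim\mathrm{Poi}(1)$ be the cloud in the definition of $G$. The variables $\sqrt q\,(\xi(u)-1/q)$ are orthonormal. By (1), the coefficients of $\mathbb E[e_{g(z)}\mid\xi]$ along them are $q^{-1/2}D_uG(\eta)$. Bessel's inequality gives $\|DG(\eta)\|\le1$. Hence, for every population $P$,
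$$\|DF(P)\|^2+\|D\bar G(P)\|^2=\mathbb E_\zeta\|DG(P+\zeta)\|^2\le1.\tag{5}$$

Let $\zeta^{(i)}$ be $\zeta$ with block $i$ emptied. The Efron–Stein inequality gives
$$|F(P)|^2\le\sum_i\mathbb E\big|G(P+\zeta)-G(P+\zeta^{(i)})\big|^2=\frac\beta q\sum_{i,a}\mathbb E\big|D_{(i,a)}G(P+\zeta^{(i)})\big|^2 .$$
The cloud $\zeta^{(i)}$ has the law of $\zeta$ conditioned on an event of probability $1-\beta\ge1/2$. Therefore
$$|F(P)|^2\le2\beta\big(\|DF(P)\|^2+\|D\bar G(P)\|^2\big).\tag{6}$$

By (6), the third claim of the proposition follows from the first two. By (5), the first claim holds for $t=0$ and the second for $t\in\{0,1\}$.

### B.2 The bottom level

Consider a call with $t=1$, and let $X_k$ be the value of $D\bar G$ at its $k$-th leaf. In round $k$ we have $X_1+\dots+X_{k-1}=(k-1)\alpha T$, where $T=R/\alpha$. Moreover $\operatorname{Gram}(T)\preceq\Sigma_1$, and $\alpha\le2$ by (5).

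Condition on everything before this round and on its second draws with $l>1$. Lemma A.1 with $H=\mathbb R^K$ gives
$$\mathbb E\langle T,X_k\rangle\le\sqrt K/\kappa_{1,1}+1/J\le2/J .$$
It follows that
$$\mathbb E\Big\|\sum_{k\le J}X_k\Big\|^2\le J+2\sum_{k\le J}(k-1)\frac4J\le5J .$$
So $\mathbb E\|D\bar G(P)\|^2\le5/J\le\omega_L^2$. A population at a higher level is a union of such populations of equal size. By convexity, the first claim holds for all $t\ge1$.

### B.3 The contraction step

Let $l\ge2$, and assume that the proposition holds at all lower levels. Write $\omega=\omega_{l-1}$. Consider a call at level $l$ whose children return $P_1,P_2$, and put $X_k=DF(P_k)$.

Condition on everything up to and including step 5 of the second round. Then $T=X_1/\alpha$ is fixed and $\operatorname{Gram}(T)\preceq\Sigma_l$. We claim that, conditionally,
$$\mathbb E\langle T,X_2\rangle\le\omega/4.\tag{7}$$
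This completes the induction. Indeed, without conditioning we have $\mathbb E\alpha\le\omega+1/J\le2\omega$, so (7) gives $\mathbb E\langle X_1,X_2\rangle\le\omega^2/2$. Hence
$$\mathbb E\Big\|\frac{X_1+X_2}2\Big\|^2\le\frac{2\omega^2+\omega^2}4=\omega_l^2 .$$

**Telescoping.** Follow an independent uniform path from the second child down to a leaf. For $0\le t<l$, let $\eta_t,\Sigma_{t+1},\dots,\Sigma_L$ be the inputs of the level-$t$ call on this path. Thus $\eta_0$ is the leaf. Define
$$\Psi_t(\eta)=\mathbb E\,F\big(\mathrm{Search}(t,\eta,\Sigma_{t+1},\dots,\Sigma_L)\big),$$
where the matrices are held fixed and the expectation is over a fresh run. Put $a_t=\mathbb E\langle T,D\Psi_t(\eta_t)\rangle$. Then $a_0=\mathbb E\langle T,X_2\rangle$.

Along the path, consider only the draws made with the matrix $\Sigma_l$. Let $S_t$ and $S'_t$ be the $T$-scores of the first and the second such draw at level $t$. The former is defined for $1\le t<l$ and the latter for $1\le t\le l$. We express $a_t$ in two ways.

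The second draw at level $t+1$ is a summand of $\eta_t$. It is independent of the other summands and of $\Sigma_{t+1},\dots,\Sigma_L$, since these matrices are chosen before it is drawn. Lemma A.1 and the tower property give
$$\big|a_t-\mathbb E\langle S'_{t+1},F(\eta_0)\rangle\big|\le1/J\qquad(0\le t<l).\tag{8}$$

For $t\ge1$, the level-$t$ call depends on its input cloud $\eta$ and on its first draw $\xi\sim\mathcal D(\Sigma_l,\kappa_{l,t})$ only through $\eta+\xi$. Hence $\Psi_t(\eta)=\mathbb E\tilde\Psi(\eta+\xi)$, where $\tilde\Psi$ is the conditional mean of $F$ at the leaf given this sum. Thus $D\Psi_t(\eta)=\mathbb ED\tilde\Psi(\eta+\xi)$, and Lemma A.1 gives
$$\big|a_t-\mathbb E\langle S_t,F(\eta_0)\rangle\big|\le1/J\qquad(1\le t<l).\tag{9}$$

Let $P^{(t)}$ be the population returned by the level-$t$ call on the path, so that $P^{(l-1)}=P_2$. Write $a_0=a_{l-1}+\sum_{t=1}^{l-1}(a_{t-1}-a_t)$, apply (8) and (9), and average each term over the lower part of the path. This gives
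$$a_0\le\mathbb E\langle S'_l,F(P^{(l-1)})\rangle+\sum_{t=1}^{l-1}\mathbb E\langle S'_t-S_t,F(P^{(t-1)})\rangle+\frac{2L}J.\tag{10}$$
By Lemma A.1 and the induction hypothesis, the first term is at most $2\sqrt\beta\,\omega$.

**Information in a subtree.** Fix $1\le t<l$. Condition also on the path down to level $t-1$, and on everything that happens before the level-$t$ call starts. The draws $\xi,\xi'$ with scores $S_t,S_t'$ are then independent draws from $\mathcal D(\Sigma_l,\kappa_{l,t})$.

Let $Y$ list all other draws, from this call onwards, which are summands of some leaf of $P^{(t-1)}$. Draws inside earlier sibling subtrees are not listed, because they affect $P^{(t-1)}$ only through $\Sigma_t$. Then $P^{(t-1)}$ is a function of $(\xi+\xi',Y)$.

We compare the conditional law of $Y$ with a product law. There are two kinds of draws.

- A draw made with $\Sigma_j$, $j>t$, has a law fixed by the conditioning. We take this law as its reference, at no cost.
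- A draw made with $\Sigma_j$, $j\le t$, at amplitude $\kappa$ has as its conditional law a mixture of laws $\mathcal D(\Sigma,\kappa)$. Here we condition on all variables of $\xi,\xi'$ and on the earlier entries of $Y$. With reference $\mathrm{Poi}(2)$, it costs at most $(L+2)^2\kappa^2$ by (3) and convexity.

It remains to sum the squared amplitudes of the second kind. Level $t$ contributes $\kappa_{t,t}^2$. For $1\le k<t$, the subtree contains $2^{t-1-k}$ calls at level $k$. Such a call uses each matrix at most $3$ times if $k\ge2$, and at most $J+1$ times if $k=1$. Since $\sum_{k\le j\le t}\kappa_{j,k}^2\le\frac43\kappa_{t,k}^2$, in both cases it contributes at most $4\cdot4^{4L+t+k}$. For $t\ge2$,
$$\sum_{k=1}^{t-1}2^{t-1-k}\cdot4\cdot4^{4L+t+k}\le2\cdot4^{4L+2t}=2\kappa_{t,t}^2,$$
and for $t=1$ the sum is empty.

By the chain rule, Lemma A.2 applies with $B=3(L+2)^2\kappa_{t,t}^2$. We have $\sqrt{B+1}\le4L\kappa_{t,t}$ and $\kappa_{t,t}/\kappa_{l,t}=2^{t-l}$. The induction hypothesis holds for all inputs, so it bounds $\mathbb E|F(P^{(t-1)})|^2$ under our conditioning as well. Therefore
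$$\big|\mathbb E\langle S'_t-S_t,F(P^{(t-1)})\rangle\big|\le4L^2\,2^{t-l}\cdot2\sqrt\beta\,\omega_{t-1}=8L^2\sqrt\beta\;3^{-(l-t)/2}\,\omega .$$

Finally, $\sum_{j\ge1}3^{-j/2}<1.37$ and $\sqrt\beta=1/(100L^2)$. Substituting into (10) gives
$$a_0\le(2+11L^2)\sqrt\beta\,\omega+2L/J\le\omega/4,$$
which is (7). ∎

## C Proof of Theorem 4.1

**Implementing step 5.** The inner product $\langle\bar G(\eta),\bar G(\eta')\rangle$ is the probability that two images, generated independently from $\eta+\zeta$ and $\eta'+\zeta'$, receive the same label. Here $\zeta'$ is an independent copy of $\zeta$. The inner product $\langle F(\eta),F(\eta')\rangle$ is the corresponding probability with $\zeta'=\zeta$, minus the first one. If we draw $\eta,\eta'$ independently from $P$, each entry of $\operatorname{Gram}(R)$ becomes a signed sum of at most eight such probabilities.

Put $\tau=1/(2n^2qJ^2)$. By Hoeffding's inequality, $2^{O(L)}$ label queries estimate one entry within $\tau$ with failure probability at most $2^{-200L}$. Let $\hat\Sigma$ be the symmetric matrix of estimates plus $nq\tau\,\mathrm{Id}$. If all estimates are accurate, then
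$$\hat\Sigma\succeq\operatorname{Gram}(R),\qquad 0<\alpha^2\le\|R\|^2+n(nq+1)\tau\le\|R\|^2+J^{-2},$$
as required.

There are $2^{128L}$ entries, and step 5 is executed at most $2\cdot8^L$ times. So the attack uses $2^{O(L)}=(Kp^p)^{O(1)}$ queries and samples, and all estimates are accurate except with probability $2^{-60L}$. If some $\hat\Sigma$ is zero or not positive semidefinite, the attack returns the empty patch. We choose $C$ so large that $N$ exceeds these counts and also $n$.

We analyze an *ideal* attack, which replaces inaccurate estimates by exact values and never discards its patch. Proposition 4.2 applies to it.

**Size of the patch.** A leaf is a sum of $L^2$ draws. Each draw is a $\mathrm{Poi}(2)$ cloud plus extra points, whose expected number is at most $(L+2)2^{6L}\sqrt n$ by (3). Apply Chebyshev's inequality to the $\mathrm{Poi}(2)$ parts and Markov's inequality to the extra points. The leaf then has more than $4L^2n$ points with probability at most $(L+3)4^{-L}$.

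Suppose that it has at most $4L^2n$ points. Jensen's inequality gives $b\,c(m+1)\ge1-(m+2)/b$. So the expected number of overwritten blocks is at most
$$\frac{\rho n}8+\frac{(4L^2+2)n}{b}\le\frac{\rho n}4 .$$
The blocks are treated independently, so this number exceeds $\rho n/2$ with probability at most $4/(\rho n)$. Altogether, the real and the ideal outputs differ with probability at most $\varepsilon/4$.

**From small noise to whole images.** Fix the sample and the returned population $P$. For $\sigma\in[0,1]$, let $A_\sigma(x)=\mathbb E\,e_{g(x^\pi)}$, where $\pi$ is generated from $P$ by the ideal output rule with $\sigma$ in place of $\theta$. We regard $x\sim\hat\mu$ as a vector of points.

By the output rule, $A_\sigma(x)$ is the mean of $A_1$ after each block of $x$ is resampled with probability $1-\sigma$. The Hoeffding decomposition of $A_1$ therefore gives
$$\operatorname{Var}_{\hat\mu}A_\sigma=\sum_{j\ge1}\sigma^{2j}v_j,\qquad\text{where } v_j\ge0\text{ and }\sum_jv_j\le1 .$$

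Generate $\zeta$ from $x$ by keeping each of its points with probability $\beta$. Given $x$, the image defining $G(\eta+\zeta)$ has independent blocks. Block $i$ is each point of $\eta$ in that block with probability $w(m_i)$, the point of $x$ with probability $\beta c(m_i+1)$, and uniform otherwise. This is the output rule with $\sigma=\beta/b$. Hence $A_{\beta/b}(x)=\mathbb E[G(P+\zeta)\mid x]$, and so $\operatorname{Var}_{\hat\mu}A_{\beta/b}\le|F(P)|^2$.

We split the sum for $\sigma=\theta$ at $j=p$ and apply Proposition 4.2:
$$\mathbb E\operatorname{Var}_{\hat\mu}A_\theta\le(b/\beta)^{2p}\cdot4\beta(3/4)^{L-1}+\theta^{2p}\le\frac{\varepsilon^2}8.\tag{11}$$
For the last step, note that $\theta^{2p}\le e^{-\rho p/4}\le\varepsilon^2/16$. Also $b/\beta=O(L^7)$ and $L/\ln L\ge C_0p/(2+\ln C_0)$. For large $C_0$, the first term is therefore at most $(3/4)^{L/2}\le\varepsilon^2/16$.

**Generalization.** For patches $\pi,\pi'$ and a law $\nu$, put
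$$\varphi_\nu(\pi,\pi')=\mathbb E_{x,x'\sim\nu}\Big[\mathbf 1\{g(x^\pi)=g(x^{\pi'})\}-\mathbf 1\{g(x^\pi)=g(x'^{\,\pi'})\}\Big],$$
where $x,x'$ are independent. Then $\operatorname{Var}_\nu A_\theta$ is the mean of $\varphi_\nu$ over two independent patches generated from $P$.

Each patch is described by one of $(q+1)^n$ index patterns. Fix two patterns, and condition on the contents of the at most two points per block that they use. With probability at least $1-5n/q$, the index vectors $x,x'\sim\hat\mu$ avoid these points and each other. Their contents are then independent samples from $\mu$. Thus $|\mathbb E\varphi_{\hat\mu}-\varphi_\mu|\le10n/q$.

The contents of the remaining points are independent, and changing one of them changes $\varphi_{\hat\mu}$ by at most $4/q$. By McDiarmid's inequality, $\varphi_{\hat\mu}$ falls more than $n^{-1/4}$ below its mean with probability at most $\exp(-n^{3/2}/8)$. Take a union bound over the $(q+1)^{2n}$ pairs of patterns. With probability at least $1-1/n$, all pairs satisfy $\varphi_\mu\le\varphi_{\hat\mu}+2n^{-1/4}$. Together with (11),
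$$\mathbb E\operatorname{Var}_\mu A_\theta\le\varepsilon^2/8+2n^{-1/4}+1/n\le\varepsilon^2/4 .$$

**Conclusion.** By convexity, the function $x\mapsto\mathbb EA_\theta(x)$ has variance at most $\varepsilon^2/4$ under $\mu$. At every $x$ it is within $\sqrt2\,\varepsilon/4$ of $\bar A(x)$. Hence $\operatorname{Var}_\mu\bar A\le\varepsilon^2$. Since $\mathbb E\bar A$ is a probability vector,
$$\mathbb E_\pi\Pr[g(x^\pi)=y]=\mathbb E\langle e_y,\bar A(x)\rangle\le\langle\mathbb Ee_y,\mathbb E\bar A\rangle+\varepsilon\le\max_c\Pr[y=c]+\varepsilon .\qquad∎$$

## D Proofs of the lower bounds

**Proof of Theorem 5.1.** Let $\chi(x)=(x/\sqrt d)^{\otimes r}$, so that $\langle\chi(x),\chi(x')\rangle=(\langle x,x'\rangle/d)^r$. Let $f_w(x)=\langle w,\chi(x)\rangle$, where $w$ is a standard Gaussian tensor. Almost surely $f_w$ has no zero on the cube. Since it is odd, its sign is balanced.

It suffices to prove the bound on average over $w$ for a deterministic attack. We may assume $1\le Q\le d^r$, since the bound is trivial for larger $Q$, and for $Q=0$ the argument below applies with $w'=w$.

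*Resampling.* Each query reveals a linear functional of $w$. Orthonormalize these functionals, and add further ones if necessary so that there are exactly $Q$. The revealed coordinates are i.i.d. standard normal. Given them, the component of $w$ in the orthogonal complement is standard Gaussian in that subspace.

Let $w'$ be $w$ with the revealed coordinates replaced by fresh standard normals. Then $w'$ is a standard Gaussian tensor which is independent of the transcript, and hence of the patch $\pi$. Moreover $\mathbb E|w-w'|^2=2Q$.

*The patch does little to $f_{w'}$.* Given $x$ and $\pi$, the values $f_{w'}(x)$ and $f_{w'}(x^\pi)$ are jointly Gaussian, with unit variances and correlation at least $(1-2\rho)^r$. Their signs therefore agree with probability at least
$$\tfrac12+\arcsin\big((1-2\rho)^r\big)/\boldsymbol\pi .$$

*The two scores are close on patched images.* Fix any $\rho$-patch $\pi$, and let $\Gamma_\pi=\mathbb E_x\,\chi(x^\pi)\otimes\chi(x^\pi)$. For independent $x,x'$, the inner product $\langle x^\pi,x'^{\,\pi}\rangle$ is a constant in $[0,\rho d]$ plus a sum of at most $d$ independent signs. By Khintchine's inequality, this sum has $L^{2r}$-norm at most $\sqrt{2rd}\le\rho d$. Thus
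$$\lambda_{\max}(\Gamma_\pi)\le\|\Gamma_\pi\|_F=\Big(\mathbb E\big(\langle x^\pi,x'^{\,\pi}\rangle/d\big)^{2r}\Big)^{1/2}\le(2\rho)^r .$$
This holds for every $\rho$-patch, so it applies to the output of the attack and gives
$$\mathbb E\big(f_w(x^\pi)-f_{w'}(x^\pi)\big)^2\le2Q(2\rho)^r=:a^3 .$$
The signs of $f_w(x^\pi)$ and $f_{w'}(x^\pi)$ therefore differ with probability at most
$$\Pr\big[|f_{w'}(x^\pi)|\le a\big]+a^3/a^2\le2a .$$
The same bound holds for the empty patch. Passing from $w'$ to $w$ thus lowers the probability of agreement by at most $4a\le6(Q(2\rho)^r)^{1/3}$. ∎

**Proof of Corollary 5.2.** If $\varepsilon\ge e^{-1/\rho}$ and $\rho$ is small, then $p\le\rho^{-3}$. Theorem 4.1 with $K=2$ and $y=g(x)$ gives $\ln Q^*=O(p\ln p)=O(\rho^{-1}\ln(1/\rho)\ln(1/\varepsilon))$, using labels only.

For the lower bound, let $r$ be the largest odd integer not exceeding $\ln(1/\varepsilon)/(8\rho)$. For small $c_0$ we have $r\ge\ln(1/\varepsilon)/(16\rho)$ and
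$$(1-2\rho)^r\ge e^{-4\rho r}\ge\sqrt\varepsilon\ge2\boldsymbol\pi\varepsilon .$$
By Theorem 5.1, a score-based attack with agreement at most $\frac12+\varepsilon$ must have $Q\ge(\varepsilon/6)^3(2\rho)^{-r}$. Hence, for small $c_0$,
$$\ln Q^*\ge\frac{\ln(1/\varepsilon)}{16\rho}\ln\frac1{2\rho}-3\ln\frac6\varepsilon=\Omega\Big(\frac1\rho\,\ln\frac1\rho\,\ln\frac1\varepsilon\Big).\qquad∎$$
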